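\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\renewcommand{\labelenumi}{(\roman{enumi})}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\bar T}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\nn}{\operatorname{nn}}
\newcommand{\gav}{\delta_{\rm avg}}

\title{Optimal and Near-Optimal Stationary Surveillance Policies\\
for Spatial Quickest Detection with Metric Travel Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A team of $m$ vehicles monitors $n$ regions. Each vehicle draws its next destination from a fixed probability vector, and one CUSUM test runs for each region. Srivastava, Pasqualetti and Bullo gave policies of this kind whose loss, relative to the best such policy, is bounded by a factor that grows with the spread of the problem data. They also conjectured that the single vehicle delay has a unique critical point. We study the same objective, the average detection delay for large thresholds, when travel times obey the triangle inequality. For one vehicle we prove the conjecture and show that the optimal stationary policy solves a strictly convex program. For several vehicles we give a randomized algorithm that comes within a factor $1+\eps$ of the best stationary policy in time $f(m,\eps)$ times a polynomial in the input size. We also give a deterministic algorithm that comes within a large absolute constant in polynomial time for all $m$. The conjecture fails if the triangle inequality is relaxed by any factor greater than one. For arbitrary travel times and three vehicles, no constant factor is attainable in polynomial time unless $\mathrm P=\mathrm{NP}$.
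\end{abstract}

\noindent\textbf{Keywords:} quickest detection, persistent surveillance, stochastic routing, hidden convexity, approximation algorithms.

\section{Introduction}

A vehicle that watches several distant sites gathers no evidence while it is in transit. A good patrol must therefore weigh the importance of a site, and the difficulty of detecting an anomaly there, against the time needed to reach it. Stationary randomized patrols are attractive because they need no memory, no synchronization and no feedback. Their design is nevertheless a non-convex problem, since the price of visiting a site depends on where the vehicle spends the rest of its time. In this paper we solve this problem for one vehicle, and approximate it to any accuracy for a fixed number of vehicles.

\textbf{Our setup and approach.}
We use the randomized ensemble CUSUM model of \cite{SPB}, and we assume that travel times satisfy the triangle inequality. They may be asymmetric. We describe a vehicle by its visit rates, and we study the fraction of its time that given rates consume. The derivatives of this workload are averages of detour lengths, which the triangle inequality makes nonnegative. This yields a contraction whose fixed point is the single vehicle optimum. For several vehicles we show that a small random sample of regions determines an accurate linear model of each workload.

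\textbf{Related work.}
The closest work is that of Srivastava, Pasqualetti and Bullo \cite{SPB}, whose results we number as in the arXiv version. Their Theorems~6(iii) and~8(iii) bound the loss of a square-root policy, and of a partitioning policy built from it, by
\begin{equation}\label{eq:old}
\frac{\T_{\max}+d_{\max}}{\T_{\min}}
\qquad\text{and}\qquad
4\,\frac{w_{\max}}{w_{\min}}\,\frac{\T_{\max}+d_{\max}}{\T_{\rm one}}\,\frac{\mathcal D_{\max}}{\mathcal D_{\min}},
\end{equation}
respectively, relative to the best stationary policy. Here $\T$, $d$, $w$ and $\mathcal D$ denote mean processing times, travel times, weights and divergences, and $\T_{\rm one}\le\T_{\min}$. Their Conjecture~5 asserts that the single vehicle delay has a unique critical point, and they support it by experiments on random Euclidean instances. Agharkar and Bullo \cite{AB} treat Markov chain routes on a roadmap, again by minimizing an upper bound on the delay. We know of no earlier proof of the conjecture, and of no earlier guarantee for this design problem that is free of the problem data.

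A separate literature lets the observations steer the sampling; see \cite{XMM} and the survey \cite{HK}. It concerns a different class of policies, with which we make no comparison.

Several of our tools are borrowed. Contraction in the projective metric goes back to Birkhoff \cite{Bir}, and our iteration resembles Weiszfeld's method \cite{Wei}. Guessing a small sample of each cluster is used for min-sum clustering in \cite{VKKR}, and cost-proportional sampling for $k$-means in \cite{JKS}. Our constant-factor algorithm is related to load-balanced clustering, where Gamlath and Grinberg \cite{GG} obtain a constant factor for the maximum load by allowing extra centers. It uses filtering \cite{LV,CGTS}, bounded-degree neighbor forests \cite{BFRS} and pipage rounding \cite{AS}. Its relaxation is strengthened in the spirit of \cite{AE,Li}.

\textbf{Paper contributions.}
There are four contributions. The first three assume the triangle inequality, and all concern the leading coefficient of the average delay as the threshold grows. Lemma~\ref{lem:delay} shows that this coefficient governs the true delay uniformly over stationary policies.

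First, we prove Conjecture~5 of \cite{SPB}, and we show that the single vehicle problem becomes strictly convex when written in terms of return times (Theorem~\ref{thm:unique}).

Second, we compute the single vehicle optimum to relative accuracy $\eps$ in time polynomial in the input size and $\log(1/\eps)$ (Theorem~\ref{thm:single}). This removes the first factor in \eqref{eq:old}.

Third, we replace the second factor in \eqref{eq:old} by $1+\eps$, with a randomized running time that is exponential only in a polynomial of $m$ and $1/\eps$. We also replace it by an absolute constant in polynomial time for all $m$ (Theorem~\ref{thm:multi}).

Fourth, we show that the policies of \cite{SPB} can lose unbounded factors, so that new policies are needed, and that the triangle inequality cannot be dropped from our results (Section~\ref{sec:examples}).

\section{Problem Setup}

The regions are indexed by $[n]=\{1,\dots,n\}$, and there are $m<n$ vehicles. We assume that:
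\begin{itemize}
\item[(A1)] the travel times satisfy $d_{ij}\ge0$, $d_{ii}=0$ and $d_{ij}\le d_{ik}+d_{kj}$;
\item[(A2)] an observation at region $k$ takes a positive random time, whose law depends only on $k$ and has finite mean $\T_k$;
\item[(A3)] the observations at region $k$ have density $f_k^1$ under an anomaly and $f_k^0$ otherwise, and the Kullback--Leibler divergence $\mathcal D_k=\mathcal D(f_k^1,f_k^0)$ lies in $(0,\infty)$;
\item[(A4)] given the anomalies, all observation values, processing times and routing choices are independent.
\end{itemize}

A \emph{stationary policy} is a tuple $\vec q=(q^1,\dots,q^m)$ of probability vectors on $[n]$. In each \emph{leg}, vehicle $r$ draws a region from $q^r$, travels there and takes one observation. Different vehicles may share regions.

Region $k$ has weight $w_k>0$, and we put $v_k=w_k/\mathcal D_k$. We write $\rho_{ij}=(d_{ij}+d_{ji})/2$, which is a pseudometric, and $|x|=\sum_kx_k$ for $x\ge0$. Subscripts $\min$ and $\max$ denote extremes over the regions. Running times refer to rational inputs $v$, $\T$ and $d$.

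\begin{remark}[Triangle inequality]
The triangle inequality is not among the assumptions of \cite{SPB}, and the bounds \eqref{eq:old} do not need it. It holds whenever $d_{ij}$ is a shortest travel time, and in particular for the Euclidean instances on which the conjecture was tested.
\end{remark}

\section{Spatial Quickest Detection}

In this section we express the delay through visit rates, and then record the properties of these rates that we need.

\subsection{Ensemble CUSUM algorithm}

An observation $Y$ from region $k$ replaces the statistic $\Lambda^k$ of that region by $(\Lambda^k+\log(f_k^1(Y)/f_k^0(Y)))^+$. An alarm is raised when $\Lambda^k$ exceeds the threshold $\eta$. Let $\delta_k$ be the alarm time when the anomaly is present from time zero, $\Lambda^k$ starts at zero, and the vehicles start at arbitrary regions. The average delay is $\gav(\vec q)=\sum_kw_k\E\delta_k$.

Define the \emph{workload} of a vector $x\ge0$ by $h(0)=0$ and
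\[
h(x)=\sum_k\T_kx_k+\frac1{|x|}\sum_{i,j}\rho_{ij}x_ix_j .
\]
For a probability vector $q$, the number $h(q)$ is the long-run mean duration of a leg. Vehicle $r$ thus has the vector of visit rates $q^r/h(q^r)$. Put
\[
\lambda_k(\vec q)=\sum_{r=1}^m\frac{q_k^r}{h(q^r)},\qquad
J(\vec q)=\sum_k\frac{v_k}{\lambda_k(\vec q)},\qquad J^*=\min_{\vec q}J(\vec q).
\]
The minimum exists by compactness and lower semicontinuity. For $m=1$ we have $J(q)=h(q)\sum_kv_k/q_k$. The objective of \cite{SPB} is exactly $\bar\eta J(q)$, where $\bar\eta=e^{-\eta}+\eta-1$. The next lemma justifies $J$ for every $m$.

\begin{lemma}[Uniform delay formula]\label{lem:delay}
Fix the problem data. As $\eta\to\infty$,
\[
\gav(\vec q)=(1+o(1))\,\bar\eta J(\vec q),
\]
uniformly over policies with $J(\vec q)<\infty$ and over starting regions. Hence a policy with $J\le\alpha J^*$ has $\gav\le(\alpha+o(1))\inf_{\vec q}\gav(\vec q)$.
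\end{lemma}

\begin{proof}
Fix $k$, and let $N$ be the number of observations at $k$ needed for the alarm. It is independent of the motion, and $\E N\sim\eta/\mathcal D_k$ by the classical CUSUM asymptotics \cite{Lor}.

For each vehicle with $q_k^r>0$, let $K_r$ be its first leg that ends at or after $\delta_k$, and let $t_r$ be the time at which that leg ends. If $N$ and the paths of the other vehicles are revealed at the outset, then $K_r$ is a stopping time for the legs of vehicle $r$, and $\E K_r\le\E N/q_k^r$. Together, the first $K_r$ legs of these vehicles contain between $N$ and $N+m$ visits to $k$. Wald's identity gives
\[
\E N\le\sum_rq_k^r\,\E K_r\le\E N+m .
\]

Let $X_j$ be the region reached in leg $j$, and let $a(i)=\sum_lq_l^rd_{il}\in[0,d_{\max}]$. Given the past, leg $j$ has mean travel time $a(X_{j-1})$. Shifting the index and applying Wald's identity again, we get
\[
\E t_r=h(q^r)\,\E K_r+\E[a(X_0)-a(X_{K_r})].
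\]
Given $\eps>0$, choose $B$ so that each processing time $T$ has $\E[T;\,T>B]\le\eps\T_{\min}$. The overshoot $t_r-\delta_k$ is at most $d_{\max}+B$ plus the sum of the processing times exceeding $B$ in the first $K_r$ legs. That sum has mean at most $\eps h(q^r)\E K_r$. With $C=B+2d_{\max}$, it follows that
\[
(1-\eps)h(q^r)\E K_r-C\le\E\delta_k\le h(q^r)\E K_r+C .
\]
Multiplying by $q_k^r/h(q^r)$ and summing over $r$ yields
\[
(1-\eps)\E N-C\lambda_k\le\lambda_k\E\delta_k\le\E N+m+C\lambda_k .
\]
Since $\lambda_k\le m/\T_{\min}$ for every policy, the lemma follows. Policies with $J=\infty$ miss a region and have infinite delay.
\end{proof}

\subsection{Visit rates and workload}

Define
\[
\gamma^k_{ij}=\T_k+\rho_{ik}+\rho_{kj}-\rho_{ij},\qquad g_k(x)=\sum_{i,j}\gamma^k_{ij}x_ix_j .
\]
Assumption (A1) gives
\begin{equation}\label{eq:gamma}
\T_k\le\gamma^k_{ij}\le\T_k+2d_{\max}.
\end{equation}

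\begin{lemma}[Workload]\label{lem:work}
The function $h$ is homogeneous of degree one and has the following properties:
\begin{enumerate}
\item $\partial_kh(x)=g_k(x/|x|)$ for $x\ne0$, so that $h$ is increasing in each coordinate;
\item $\min_c\sum_kx_k(\T_k+\rho_{kc})\le h(x)\le\min_c\sum_kx_k(\T_k+2\rho_{kc})$;
\item if $h(x^r)\le\beta$ for every $r$, then the policy $q^r=x^r/|x^r|$, with $q^r$ arbitrary when $x^r=0$, satisfies $J\le\beta\sum_kv_k/\sum_rx_k^r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $q=x/|x|$. Differentiation gives $\partial_kh=\T_k+2(\rho q)_k-q^\top\rho q=g_k(q)$, which is positive by \eqref{eq:gamma}. In the second statement, the lower bound follows by averaging over $c$ drawn from $q$, and the upper bound from $\rho_{ij}\le\rho_{ic}+\rho_{cj}$. The third statement holds because $q^r/h(q^r)=x^r/h(x^r)\ge x^r/\beta$.
\end{proof}

\section{Randomized Ensemble CUSUM Algorithm}

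We first analyze and design the policy of one vehicle, and then turn to a team.

\subsection{Analysis for single vehicle}

Let $m=1$. On the positive probability vectors, define
\[
\Phi(q)_k=\frac{\sqrt{v_k/g_k(q)}}{\sum_j\sqrt{v_j/g_j(q)}},\qquad
d_H(q,q')=\osc(\log q-\log q'),
\]
where $\osc(u)=\max_ku_k-\min_ku_k$. Thus $d_H$ is Hilbert's projective metric. Let $\kappa=2d_{\max}/(\T_{\min}+2d_{\max})<1$.

\begin{theorem}[Uniqueness and hidden convexity]\label{thm:unique}
Let $m=1$. Under (A1):
\begin{enumerate}
\item $d_H(\Phi(q),\Phi(q'))\le\kappa\,d_H(q,q')$ for all positive probability vectors $q,q'$;
\item $J$ has exactly one critical point $q^*$ in the relative interior of the simplex, and $q^*$ is both the unique minimizer of $J$ and the fixed point of $\Phi$;
\item the function
\[
\Psi(z)=\sum_kv_kz_k+h(1/z_1,\dots,1/z_n)
\]
is strictly convex on $(0,\infty)^n$, its minimum is $2\sqrt{J^*}$, and its minimizer satisfies $1/z_k\propto q_k^*$.
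\end{enumerate}
\end{theorem}

\begin{proof}
We begin with the contraction. For $x>0$ and $q=x/|x|$, put
\[
P_{ki}=\frac12\,\frac{\partial\log g_k(x)}{\partial\log x_i}=\frac{q_i\sum_j\gamma^k_{ij}q_j}{g_k(q)} .
\]
The rows of $P$ sum to one, and \eqref{eq:gamma} gives $P_{ki}\ge(1-\kappa)q_i$. So $P-(1-\kappa)\one q^\top$ is nonnegative with row sums $\kappa$, and therefore
\begin{equation}\label{eq:osc}
\osc(Pu)\le\kappa\osc(u)\qquad\text{for all }u\in\mathbb R^n .
\end{equation}
Modulo multiples of $\one$, the map $\Phi$ in logarithmic coordinates is $u\mapsto(\frac12\log v_k-\frac12\log g_k(e^u))_k$. Its Jacobian is $-P$. Integrating \eqref{eq:osc} along a segment proves the first statement.

For the second statement, extend $J$ to the positive orthant as $h(x)\sum_kv_k/x_k$. The extension is homogeneous of degree zero. Hence $q$ is critical on the simplex exactly when the full gradient vanishes, that is, when
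\[
g_k(q)\sum_j\frac{v_j}{q_j}=h(q)\frac{v_k}{q_k^2}\qquad\text{for all }k .
\]
These equations imply $q=\Phi(q)$, so there is at most one critical point. Since $h(q)\ge\T_{\min}$, the function $J$ tends to infinity at the boundary. Every minimizer is therefore interior and critical, which proves the statement.

For the third statement, put $x_k=1/z_k$ and $a_k=x_k^2g_k(x)/|x|^2>0$. Lemma~\ref{lem:work}(i) gives $\partial_k\Psi=v_k-a_k$. We have
\[
\frac{\partial\log a_k}{\partial\log x_i}=2(I+M)_{ki},\qquad M=P-\one q^\top,
\]
and so the Hessian of $\Psi$ is $H=2\diag(a)(I+M)\diag(x)$. The matrix $M$ annihilates $\one$ and acts as $P$ modulo $\one$. By \eqref{eq:osc}, its spectral radius is at most $\kappa$. With $D=\diag(a_kx_k)^{-1/2}$, the symmetric matrix $DHD$ is similar to $2(I+M)$. Its eigenvalues are real and lie in $[2(1-\kappa),2(1+\kappa)]$, so $H$ is positive definite.

Finally, on the ray $z_k=t/q_k$ we have
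\begin{equation}\label{eq:amgm}
\Psi(z)=t\sum_k\frac{v_k}{q_k}+\frac{h(q)}t\ge2\sqrt{J(q)},
\end{equation}
with equality for one $t>0$. This identifies the minimum and the minimizer.
\end{proof}

\subsection{Design for single vehicle}

The policy of \cite{SPB} is $q_k^\dagger\propto\sqrt{v_k}$. It serves as a starting point for the iteration of $\Phi$, each step of which takes $O(n^2)$ arithmetic operations and square roots.

\begin{theorem}[Single vehicle optimal policy]\label{thm:single}
Let $m=1$. Under (A1):
\begin{enumerate}
\item the iterates $q^{(t)}=\Phi^t(q^\dagger)$, $t\ge0$, converge to $q^*$ and satisfy
\[
\frac{J(q^{(t)})}{J^*}\le\Big(\frac{\T_{\max}+2d_{\max}}{\T_{\min}}\Big)^{\kappa^t/2};
\]
\item for $\eps\in(0,1)$, a policy with $J\le(1+\eps)J^*$ can be computed in time polynomial in the input size and $\log(1/\eps)$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $d_H(q,q^*)=s$, then some multiple $x$ of $q$ satisfies $q^*\le x\le e^sq^*$. Monotonicity and homogeneity of $h$ give $J(q)\le e^sJ^*$. Moreover,
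\[
d_H(q^\dagger,q^*)=\tfrac12\osc(\log g(q^*))\le\tfrac12\log\frac{\T_{\max}+2d_{\max}}{\T_{\min}} .
\]
The first statement now follows from Theorem~\ref{thm:unique}(i).

The minimizer of $\Psi$ satisfies $z_k^2=g_k(q^*)/v_k$, so $\T_k\le v_kz_k^2\le\T_k+2d_{\max}$. Enclose this set in a rational box inside the positive orthant. On that box $\Psi$ is convex, its values and gradients are computable in polynomial time, and their logarithmic magnitudes are polynomially bounded. The ellipsoid method \cite{GLS} therefore minimizes $\Psi$ to relative accuracy $\eps/3$ in the stated time. Inequality \eqref{eq:amgm} converts the result into the required policy.
\end{proof}

\subsection{Analysis for multiple vehicles}

With several vehicles, the choice of who serves which region keeps the problem non-convex. We show that near-optimal rate vectors lie in polytopes that can be found by sampling. Fix $\eps\in(0,1)$ and put
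\[
K=\frac{128m}{\eps},\qquad\theta=\frac{\eps}{K+3},\qquad s=\Big\lceil\frac{16m}{\theta^2}\Big\rceil .
\]
Let $x^{*r}=q^{*r}/h(q^{*r})$ be the rate vectors of an optimal policy, so that $h(x^{*r})=1$. Let $\lambda_k^*=\sum_rx_k^{*r}$.

\begin{lemma}[Rate caps]\label{lem:caps}
In polynomial time one can find a set $\mathcal C$ of at most $m$ regions and a vector $\bar x>0$ such that, with $\ell_k=\rho(k,\mathcal C)$,
\[
\sum_k\frac{v_k}{\bar x_k}\le\eps J^*,\qquad\sum_k\bar x_k\ell_k\le K .
\]
\end{lemma}

\begin{proof}
Put $W(\mathcal C)=\sum_k\sqrt{v_k(\T_k+\rho(k,\mathcal C))}$. By Lemma~\ref{lem:work}(ii) there are regions $c_r$ with $\sum_kx_k^{*r}(\T_k+\rho_{kc_r})\le1$. For $\mathcal C^*=\{c_1,\dots,c_m\}$, the Cauchy--Schwarz inequality gives
\[
W(\mathcal C^*)^2\le J^*\sum_k\lambda_k^*(\T_k+\rho(k,\mathcal C^*))\le mJ^* .
\]
The algorithm of \cite{CGTS} selects at most $m$ points of a finite metric space, in polynomial time, so that the demand-weighted sum of distances to them is within a factor $20/3$ of the minimum. Apply it to the pseudometric $\sqrt\rho$ with demands $\sqrt{v_k}$. This gives $W(\mathcal C)\le(1+20/3)W(\mathcal C^*)$. After allowing for the rounding of square roots, $W(\mathcal C)^2\le64mJ^*$. It suffices to take for $\bar x_k$ a rational number between one and two times
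\[
\frac{64m}{\eps W(\mathcal C)}\sqrt{\frac{v_k}{\T_k+\ell_k}} .\qedhere
\]
\end{proof}

Let $c(k)\in\mathcal C$ be a nearest center to $k$. Given $o\in\mathcal C$ and a probability vector $p$, define the linear functions
\[
\Delta_k(x)=\sum_jx_j(\rho_{kj}-\rho_{oj}),\qquad E_k(x)=\Delta_k(x)-|x|\,\Delta_k(p).
\]
Let $\mathcal K(o,p)$ be the polytope of vectors $x$ for which some $e\ge0$ satisfies
\begin{gather}
0\le x\le\bar x,\qquad\sum_kx_k\rho_{ko}\le K+1,\label{eq:K1}\\
|E_k(x)|\le2\theta+\theta|x|\rho_{ko}+e_k\ \ (k\in[n]),\qquad\sum_k\bar x_ke_k\le\eps|x|,\label{eq:K2}\\
\sum_kx_k\big(\T_k+\rho_{ko}+\Delta_k(p)\big)\le1+2\eps .\label{eq:K3}
\end{gather}
Finally, define a probability vector $\pi$ by
\[
\pi_j=\frac{\bar x_j\ell_j/\theta+1_{\mathcal C}(j)}{Z},
\]
where the normalizing constant satisfies $Z\le K/\theta+m$.

\begin{lemma}[Sampled polytopes]\label{lem:poly}
The polytopes $\mathcal K(o,p)$ have two properties:
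\begin{enumerate}
\item every $x\in\mathcal K(o,p)$ has $h(x)\le1+4\eps$;
\item let $0\le x\le\bar x$, $x\neq0$ and $h(x)\le1$. If $o$ is uniform on $\mathcal C$ and $p$ is the empirical distribution of $s$ independent draws from $\pi$, independent of $o$, then $x\in\mathcal K(o,p)$ with probability at least $1/(2mZ^s)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $x\ne0$ and $q=x/|x|$, expanding the definitions gives
\[
h(x)=\sum_kx_k\big(\T_k+\rho_{ko}+\Delta_k(p)\big)+\sum_kq_kE_k(x).
\]
Under \eqref{eq:K1} and \eqref{eq:K2},
\[
\sum_kq_k|E_k(x)|\le2\theta+\theta(K+1)+\eps=2\eps .
\]
This proves the first statement. It also shows that \eqref{eq:K3} follows from \eqref{eq:K1}, \eqref{eq:K2} and $h(x)\le1$.

We turn to the second statement. Since
\[
\sum_jq_j\Big(\sum_kx_k\rho_{kj}+|x|\ell_j\Big)\le h(x)+\sum_j\bar x_j\ell_j\le1+K,
\]
some center $o=c(j)$ satisfies \eqref{eq:K1}. It is drawn with probability at least $1/m$, and we now fix it.

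Obtain $\tilde q$ from $q$ by moving the mass of every $j$ with $\ell_j\le\theta/|x|$ to $c(j)$. Then
\begin{equation}\label{eq:snap}
|x|\,|\Delta_k(q-\tilde q)|\le2\theta\qquad\text{for all }k .
\end{equation}
A region whose mass is not moved has $q_j=x_j/|x|\le\bar x_j\ell_j/\theta$. Hence $\tilde q\le Z\pi$.

Suppose first that the $s$ draws come from $\tilde q$. For $a\in\mathcal C$ we have $|\rho_{aj}-\rho_{oj}|\le\rho_{ao}$. By Chebyshev's inequality, outside an event of probability $4m/(s\theta^2)\le1/4$,
\[
|\Delta_a(\tilde q-p)|\le\theta\rho_{ao}/2\qquad\text{for all }a\in\mathcal C .
\]
Since $\rho_{c(k)o}\le\ell_k+\rho_{ko}\le2\rho_{ko}$, this implies
\begin{equation}\label{eq:cent}
|\Delta_{c(k)}(\tilde q-p)|\le\theta\rho_{ko}\qquad\text{for all }k .
\end{equation}
Put $e_k=|x|\,|(\Delta_k-\Delta_{c(k)})(\tilde q-p)|$. Because $|\rho_{kj}-\rho_{c(k)j}|\le\ell_k$, we have $\E e_k\le|x|\ell_k/\sqrt s$. Therefore
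\[
\E\sum_k\bar x_ke_k\le|x|K/\sqrt s\le\eps|x|/4 .
\]
By Markov's inequality, $\sum_k\bar x_ke_k\le\eps|x|$ outside another event of probability $1/4$. Together with \eqref{eq:snap} and \eqref{eq:cent}, this shows that \eqref{eq:K2} holds with probability at least $1/2$.

Each sequence of $s$ draws is at least $Z^{-s}$ times as likely under $\pi$ as under $\tilde q$. The second statement follows.
\end{proof}

\subsection{Design for multiple vehicles}

Lemma~\ref{lem:poly} leads to the following procedure.

\medskip
\noindent\textbf{Algorithm 1} (\emph{Sampling algorithm}).
Compute $\mathcal C$, $\bar x$ and $\pi$. Repeat the next three steps $\lceil(2mZ^s)^m\rceil$ times, and return the policy with the smallest $J$.
\begin{itemize}
\item[1.] Independently for each vehicle $r$, draw $(o_r,p^r)$ as in Lemma~\ref{lem:poly}(ii).
\item[2.] Minimize the convex function $\sum_kv_k/\sum_rx_k^r$ over $x^r\in\mathcal K(o_r,p^r)$, using the linear program of Appendix~\ref{app:lp} with $\zeta=\eps/2$. Skip the trial if that program is infeasible.
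\item[3.] Normalize the vectors $x^r$ as in Lemma~\ref{lem:work}(iii).
\end{itemize}

\begin{theorem}[Multi-vehicle near-optimal policies]\label{thm:multi}
Under (A1), for every $m<n$:
\begin{enumerate}
\item for $\eps\in(0,1)$, a randomized algorithm finds a stationary policy with $J\le(1+\eps)J^*$, with probability at least $1/2$, in time $(2m/\eps)^{O(m^4/\eps^4)}$ times a polynomial in the input size;
\item a deterministic algorithm finds a stationary policy with $J\le12000\,J^*$ in time polynomial in the input size.
\end{enumerate}
\end{theorem}

\begin{proof}
For the first statement, let $\hat x_k^r=\min\{x_k^{*r},\bar x_k\}$. These vectors are nonzero, and $h(\hat x^r)\le1$ by monotonicity. Since $\sum_r\hat x_k^r\ge\min\{\lambda_k^*,\bar x_k\}$, Lemma~\ref{lem:caps} gives
\[
\sum_k\frac{v_k}{\sum_r\hat x_k^r}\le(1+\eps)J^* .
\]
By Lemma~\ref{lem:poly}(ii), a trial of Algorithm~1 has $\hat x^r\in\mathcal K(o_r,p^r)$ for all $r$ with probability at least $(2mZ^s)^{-m}$. So some trial has this property with probability at least $1-1/e$. In that trial, Step~2 loses at most a factor $1+\eps$. Lemmas~\ref{lem:poly}(i) and~\ref{lem:work}(iii) then give
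\[
J\le(1+4\eps)(1+\eps)^2J^* .
\]
We have $s=O(m^3/\eps^4)$ and $Z=O(m^2/\eps^3)$, which bounds the number of trials. Replacing $\eps$ by $\eps/19$ proves the first statement.

The second statement is proved in Appendix~\ref{app:round}.
\end{proof}

\begin{remark}[Running time and constants]
Enumerating all pairs $(o_r,p^r)$ makes the first algorithm deterministic, with $n^{O(m^4/\eps^4)}$ trials. We have not optimized this exponent or the constant $12000$, and we make no claim that the multi-vehicle algorithms are practical as stated. Because $J$ is explicit, one can always compare their output with the partitioning policy of \cite{SPB} and keep the better of the two.
\end{remark}

\section{Examples}\label{sec:examples}

We first show that a sharper analysis of the policies in \cite{SPB} could not give our guarantees.

\begin{example}[Square-root and partitioning policies]
Take one vehicle and two regions at unit distance, with $\T_1=\T_2=\zeta$ and $v=(1,\beta^2)$, where $0<\beta<1$. Then
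\[
J(q)=2(q_2+\beta^2q_1)+\zeta\Big(\frac1{q_1}+\frac{\beta^2}{q_2}\Big).
\]
As $\zeta\to0$, we have $J(q^\dagger)\to2\beta$ and $J^*\to2\beta^2$. The ratio $1/\beta$ is unbounded.

For $m$ vehicles, take $d=0$, $\T_k=1$ and $v_1=1$, and let the other $v_k$ tend to zero. Then $J^*=(\sum_k\sqrt{v_k})^2/m\to1/m$. Every policy that assigns each region to a single vehicle has $J\ge1$.
\end{example}

The next two examples show the role of (A1).

\begin{example}[Sharpness of the uniqueness theorem]
Fix $\eps\in(0,1]$. Take two hubs at distance $2$ from each other, and $N$ leaves at distance $1$ from each hub. Put distinct leaves at distance $(2+\eps)N/(N-1)$. For large $N$, these distances satisfy $d_{ij}\le(1+\eps)(d_{ik}+d_{kj})$. Let all $\T_k=\zeta$, and let $v_k=\zeta^2$ at the hubs and $v_k=N^{-2}$ at the leaves.

A unique minimizer of the single vehicle cost would be invariant under exchanging the hubs and permuting the leaves. An invariant policy with total leaf mass $t$ has
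\[
J\ge\frac{2t(1-t)+(1-t)^2+(2+\eps)t^2}{t}=2+\frac{(1-t)^2}{t}+\eps t\ge2+\frac\eps2 ,
\]
as one sees by considering $t\ge1/2$ and $t<1/2$ separately. Now spread mass $1/4$ evenly over the leaves, and give the hubs masses $\zeta$ and $3/4-\zeta$. The cost of this policy tends to $2+\eps/4$ as $\zeta\to0$. For small $\zeta$ there are thus at least two global minimizers, and both are critical points.
\end{example}

\begin{example}[Arbitrary travel times]
Given a graph on $[n]$, let $m=3$ and $\T_k=v_k=1$. Put $d_{ij}=M$ on edges and $d_{ij}=0$ on all other pairs. If the graph is 3-colorable, then sending one vehicle uniformly over each color class gives $J^*\le n^2$.

Suppose that the graph is not 3-colorable, and consider a policy with finite cost $J$. Color each $k$ by a vehicle $r$ whose rate satisfies $x_k^r\ge\lambda_k/3\ge1/(3J)$. Some edge $ij$ has both ends of the same color $r$. Since $q_j^r=h(q^r)x_j^r\ge x_j^r$, we get
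\[
1=h(x^r)\ge2Mx_i^rq_j^r\ge\frac{2M}{9J^2}.
\]
With $M=(3\alpha n^2)^2$, this gives $J>\alpha n^2$. A polynomial-time $\alpha$-approximation, for any constant $\alpha$, would therefore decide 3-colorability.
\end{example}

\section{Conclusions}

We studied stationary routing for the ensemble CUSUM algorithm with large thresholds and travel times that obey the triangle inequality. The single vehicle problem has a unique critical point and a convex formulation. The multi-vehicle problem can be approximated to any accuracy in polynomial time for fixed $m$, and within an absolute constant for all $m$. All of these comparisons are with stationary policies; we did not treat the adaptive policy of \cite{SPB}.

Two questions remain. The first is the best factor attainable in polynomial time when $m$ is part of the input, particularly for regions in the plane. The second is whether a similar convex structure exists for Markov chain routes on a roadmap.

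\appendix
\section*{Appendix}

\section{Reduction to linear programs}\label{app:lp}

After introducing a variable $\alpha_k$ for the cost of region $k$, every nonlinear constraint in our multi-vehicle programs has the form $\alpha_k\lambda\ge v_ku^2$. Here $\lambda\ge0$ is linear in the variables and $0\le u\le1$. In Algorithm~1, $u=1$.

Let $t_0=\T_{\min}/m$ and $t_1=2J_0/v_{\min}$, where $J_0$ is the cost when all vehicles use the uniform distribution. For $\zeta\in(0,1)$, replace the constraint by
\[
u\le t_1\lambda,\qquad\alpha_k\ge v_kt_0,\qquad
\alpha_k\ge v_k(2tu-t^2\lambda)\quad\text{for all }t=t_0(1+\zeta)^j\le t_1,\ j=0,1,\dots
\]
The resulting program has size polynomial in the input size and $1/\zeta$.

The solutions with which we compare have cost at most $2J^*$ and rates at most $m/\T_{\min}$. In each of their constraints, either $u=0$, or $u=1$ and $1/\lambda\in[t_0,t_1]$. They therefore remain feasible.

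Conversely, the linear constraints imply $\alpha_k\lambda\ge(1-\zeta^2)v_ku^2$. If $u\le t_0\lambda$, this follows from $\alpha_k\ge v_kt_0$. Otherwise choose $t$ in the grid with $t\le u/\lambda<(1+\zeta)t$, and use
\[
2tu-t^2\lambda=\frac{u^2}{\lambda}\Big(1-\Big(1-\frac{t\lambda}{u}\Big)^2\Big).
\]
Dividing each $\alpha_k$ by $1-\zeta^2$ thus restores the original constraints.

\section{Proof of Theorem~\ref{thm:multi}(ii)}\label{app:round}

\emph{Step 1: Hub plans.}
Let $b_{kc}=\T_k+2\rho_{kc}$. A \emph{hub plan} places an integer number $y_c\ge0$ of vehicles at each hub $c\in[n]$, with $|y|\le m$. It also specifies time shares $f_{kc}\ge0$ with $\sum_kf_{kc}\le y_c$. Its cost is
\[
\sum_k\frac{v_k}{\sum_cf_{kc}/b_{kc}} .
\]
Give each vehicle at $c$ the rates $f_{kc}/(y_cb_{kc})$. By Lemma~\ref{lem:work}(ii) and (iii), this yields a policy whose $J$ is at most the cost of the plan. Unused vehicles may follow any policy.

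Conversely, place vehicle $r$ at the region $c_r$ from the proof of Lemma~\ref{lem:caps}, and set $f_{kc}=\frac12b_{kc}\sum_{r:c_r=c}x_k^{*r}$. This is a hub plan with $|y|=m$ and cost $2J^*$.

\medskip
\emph{Step 2: Relaxation.}
Let $\mathcal B$ be the family of at most $n^2$ nonempty balls of $\rho$, and write $y(S)=\sum_{c\in S}y_c$. We minimize $\sum_k\alpha_k$ over nonnegative real variables, subject to the following constraints for all $S,S'\in\mathcal B$:
\begin{gather}
|y|=m,\qquad\sum_kf_{kc}\le y_c\ \ (c\in[n]),\qquad\alpha_k\sum_c\frac{f_{kc}}{b_{kc}}\ge v_k\ \ (k\in[n]),\label{eq:R1}\\
u_S\le1,\qquad f^S_{kc}\le f_{kc}\ \ (k\in S,\ c\notin S),\qquad
\alpha_k\sum_{c\notin S}\frac{f^S_{kc}}{b_{kc}}\ge v_ku_S^2\ \ (k\in S),\label{eq:R2}\\
\sum_{k\in[n]}a^S_k\le y(S)-1+u_S,\label{eq:R3}\\
\sum_{k\in S}\ \sum_{c\in S'\setminus S}f^S_{kc}\le u_S+\sum_{k\in S}a_k^{S'} .\label{eq:R4}
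\end{gather}

A hub plan with $|y|=m$ gives a feasible point of the same cost. Let $u_S$ indicate that $y(S)=0$, and let $f^S=u_Sf$. If $y(S)\ge1$, put $a_k^S=(1-1/y(S))\sum_{c\in S}f_{kc}$, and otherwise put $a^S_k=0$. Constraints \eqref{eq:R1}--\eqref{eq:R3} are immediate. Constraint \eqref{eq:R4} is trivial unless $u_S=1$ and $y(S')\ge1$. In that case it follows from $\sum_k\sum_{c\in S'}f_{kc}\le y(S')$.

By Appendix~\ref{app:lp} with $\zeta=1/10$, we can compute a feasible point with
\begin{equation}\label{eq:alpha}
\sum_k\alpha_k\le2J^*/0.99 .
\end{equation}

\emph{Step 3: Representatives.}
Let $R_k\ge0$ be the least radius with $y(\{c:\rho_{kc}\le R_k\})\ge2/3$. If $R_k>0$, then the ball $S=\{c:\rho_{kc}<R_k\}$ has $u_S>1/3$ by \eqref{eq:R3}. Using \eqref{eq:R2} in this case, and \eqref{eq:R1} if $R_k=0$, we obtain
\begin{equation}\label{eq:far}
\sum_{c:\,\rho_{kc}\ge R_k}\frac{f_{kc}}{b_{kc}}\ge\frac{v_k}{9\alpha_k}.
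\end{equation}

Scan the regions in nondecreasing order of $R_k$. Keep $k$ if its distance from every region already kept exceeds $2R_k$. The set $\mathcal P$ of these \emph{representatives} satisfies $\rho(k,\mathcal P)\le2R_k$ for all $k$, and $\rho_{pp'}>2R_p$ for distinct $p,p'\in\mathcal P$.

Assign each region to a nearest representative. Let $V_p$ be the cell of $p$, and let $Y_p=y(V_p)$. The cell contains the closed ball of radius $R_p$ around $p$, so $Y_p\ge2/3$. Put
\[
n_p=\max\{1,\lfloor3Y_p/4\rfloor\},\qquad\nu=\sum_pn_p-m .
\]
Then $Y_p\le\frac83n_p$. We would like to place $n_p$ vehicles at $p$. If $\nu>0$, we must \emph{close} $\nu$ representatives that have $n_p=1$, leaving them without a vehicle.

\medskip
\emph{Step 4: Candidates for closing.}
If $\nu\le0$, set $\mathcal Q=\emptyset$ and skip this step. Otherwise $|\mathcal P|\ge2$. Let $L_p=\rho(p,\mathcal P\setminus\{p\})$, and define
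\[
S_p=\{c:\rho_{pc}<L_p/2\}\subseteq V_p,\qquad u_p=u_{S_p},\qquad e_p=Y_p-1+u_p,
\]
\[
\phi_{pp'}=\sum_{k\in S_p}\ \sum_{c\in V_{p'}\setminus S_p}f^{S_p}_{kc}.
\]
The balls $S_p$ are disjoint, so $\sum_p\phi_{pp'}\le Y_{p'}$. By \eqref{eq:R4},
\[
\phi_{pp'}-u_p\le\sum_{k\in S_p}\Big(a_k^{S_{p'}}+\sum_{c\in V_{p'}\setminus S_{p'}}f_{kc}\Big).
\]
Summing positive parts over $p$, and using \eqref{eq:R1} and \eqref{eq:R3}, gives $\sum_p(\phi_{pp'}-u_p)^+\le e_{p'}$. Call $p$ \emph{good} if $\phi_{pp'}\le5u_p$ for all $p'$. It follows that
\begin{equation}\label{eq:bad}
\sum_{p\text{ not good}}u_p\le\frac14\sum_pe_p .
\end{equation}

Let $\mu_p=\min\{u_p,1/2\}$ if $Y_p<4/3$, and $\mu_p=0$ otherwise. We claim that
\[
n_p-Y_p\le\mu_p-e_p/4 .
\]
If $Y_p\ge4/3$, then $n_p-Y_p\le-Y_p/4\le-e_p/4$. If $Y_p<4/3$, then $n_p-Y_p=u_p-e_p$, and we need $(u_p-1/2)^+\le3e_p/4$. This holds because $e_p\ge0$, $e_p\ge u_p-1/3$ and $u_p\le1$. Summing the claim over $p$ and applying \eqref{eq:bad}, we find
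\begin{equation}\label{eq:enough}
\nu\le\sum_{p\text{ good}}\mu_p .
\end{equation}

We next give each representative a \emph{partner}. Order the unordered pairs of representatives by distance, breaking ties in a fixed way. Let $\{p,\nn(p)\}$ be the first pair that contains $p$. For each $p'$, list the representatives $p$ with $\nn(p)=p'$ in the order of the pairs $\{p,p'\}$. The first in the list has partner $p'$, and each later one has its predecessor as partner.

The partner of $p$ is within distance $2L_p$ of $p$, and each representative is the partner of at most two others. On passing from $p$ to its partner, the pair $\{p,\nn(p)\}$ never moves later in the order. It stays the same only if the partner is $\nn(p)$ and $\nn(\nn(p))=p$. Hence all cycles of the partner map have length two. We can therefore 2-color $\mathcal P$ so that each representative differs in color from its partner.

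By \eqref{eq:enough}, the good representatives of one color have total $\mu$-weight at least $\nu/2$. Let the set $\mathcal Q$ of \emph{candidates} consist of those among them with $\mu_p>0$. Scaling down the numbers $2\mu_p$ gives a vector $\xi^0\in[0,1]^{\mathcal Q}$ with
\[
\xi_p^0\le2u_p,\qquad\sum_{p\in\mathcal Q}\xi_p^0=\nu .
\]
Every candidate has $Y_p<4/3$ and $n_p=1$, and its partner is not a candidate.

\medskip
\emph{Step 5: The plan for a given closed set.}
A \emph{star} consists of a non-candidate representative and the at most two candidates that have it as partner. The stars partition $\mathcal P$. For $\xi\in[0,1]^{\mathcal Q}$, define
\[
U_{p'}(\xi)=Y_{p'}+\sum_{p\in\mathcal Q}\frac{\xi_p\phi_{pp'}}{u_p},\qquad
\Gamma_c(\xi)=\sum_{p'}\frac{U_{p'}(\xi)}{n_{p'}},
\]
where the last sum runs over the star that contains the representative of $c$.

Let $A\subseteq\mathcal Q$ be the set of closed representatives, and let $\xi$ be its indicator. Place $n_p$ vehicles at each $p\in\mathcal P\setminus A$. Let $\sigma(c)$ be the representative of $c$ if that representative is open, and its partner otherwise.

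For $p\in\mathcal Q$, let $B_p=\{k:\rho_{kp}<L_p/3\}\subseteq S_p$. A region $k$ is \emph{displaced} if $k\in B_p$ for some $p\in A$. It then requests the shares $\tilde f_{kc}=f^{S_p}_{kc}/u_p$ for $c\notin S_p$. Every other region requests $\tilde f_{kc}=f_{kc}$ for those $c$ with $\rho_{kc}\ge R_k$. All remaining requests are zero. By \eqref{eq:R2} and \eqref{eq:far}, the nominal rate $\tilde\lambda_k=\sum_c\tilde f_{kc}/b_{kc}$ satisfies
\begin{equation}\label{eq:nominal}
\frac{v_k}{\tilde\lambda_k}\le
\begin{cases}\alpha_k/u_p,&\text{if $k$ is displaced and }k\in B_p,\\9\alpha_k,&\text{if $k$ is not displaced.}\end{cases}
\end{equation}

We grant each request at the hub $\sigma(c)$, scaled to $\tilde f_{kc}/\Gamma_c(\xi)$. The requests to a cell $V_{p'}$ total at most $U_{p'}(\xi)$. The cells redirected to an open hub $p$ belong to the star of $p$, and their representatives have $n_{p'}\le n_p$. So the shares granted at $p$ total at most $n_p$.

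We claim that $\tilde f_{kc}>0$ implies $b_{k\sigma(c)}\le28b_{kc}$. First, $\rho(k,\mathcal P)\le2\rho_{kc}$. For a region that is not displaced, this follows from $\rho_{kc}\ge R_k$. For a displaced region $k\in B_p$, it follows from $\rho_{kp}<L_p/3$ and $\rho_{kc}>L_p/6$. The representative $p'$ of $c$ therefore satisfies $\rho_{cp'}\le3\rho_{kc}$ and $\rho_{kp'}\le4\rho_{kc}$.

If $p'$ is open, the claim follows. Suppose that $p'$ is closed. If $k\notin B_{p'}$, then $L_{p'}\le3\rho_{kp'}\le12\rho_{kc}$. If $k\in B_{p'}$, then $k$ is displaced and $L_{p'}<6\rho_{kc}$. In both cases
\[
\rho_{k\sigma(c)}\le\rho_{kp'}+2L_{p'}\le28\rho_{kc},
\]
which proves the claim.

The weights $\tilde f_{kc}/(b_{kc}\tilde\lambda_k)$ sum to one over $c$. Denote them by $\omega_{kc}$ for the requests that $k$ makes when it is not displaced, and by $\omega'_{kc}$ for those it makes when displaced. Neither family depends on $A$. By the claim and Jensen's inequality, a region that is not displaced receives a rate of at least
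\[
\frac{\tilde\lambda_k}{28}\sum_c\frac{\omega_{kc}}{\Gamma_c(\xi)}\ge\frac{\tilde\lambda_k}{28\sum_c\omega_{kc}\Gamma_c(\xi)} .
\]
The same bound holds with $\omega'$ for a displaced region. By \eqref{eq:nominal}, the cost of the plan is at most $28Q(\xi)$, where
\[
Q(\xi)=9\sum_k\alpha_k\sum_c\omega_{kc}\Gamma_c(\xi)
+\sum_{p\in\mathcal Q}\frac{\xi_p}{u_p}\sum_{k\in B_p}\alpha_k\sum_c\omega'_{kc}\Gamma_c(\xi^{p\to1}).
\]
Here $\xi^{p\to1}$ is $\xi$ with its $p$th coordinate set to one.

\medskip
\emph{Step 6: Choice of the closed set.}
Since $\xi^0_p\le2u_p$ and $\sum_p\phi_{pp'}\le Y_{p'}$, we have $U_{p'}(\xi^0)\le3Y_{p'}$. Therefore
\[
\Gamma_c(\xi^0)\le3\Big(\frac83+\frac43+\frac43\Big)=16 .
\]
Candidates are good, so setting one coordinate to one adds at most $5$ for each of the at most three members of a star. Thus $\Gamma_c((\xi^0)^{p\to1})\le31$. The sets $B_p$ are disjoint, and so
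\[
Q(\xi^0)\le(9\cdot16+2\cdot31)\sum_k\alpha_k=206\sum_k\alpha_k .
\]
When $\mathcal Q=\emptyset$, this bound holds for the empty vector, and we take $A=\emptyset$.

Otherwise we round $\xi^0$. The polynomial $Q$ is multilinear, has degree at most two, and has nonnegative coefficients. It is therefore concave along any line that raises one coordinate and lowers another by the same amount. While two coordinates are fractional, move along their line to the endpoint in the unit cube with the smaller value of $Q$. Each move makes a coordinate integral, preserves the sum of the coordinates, and does not increase $Q$. Since that sum is the integer $\nu$, we end at the indicator of a set $A$ with $|A|=\nu$.

In both cases the plan of Step~5 uses at most $m$ vehicles. By \eqref{eq:alpha}, its cost is at most
\[
28\cdot206\cdot\frac{2J^*}{0.99}<12000\,J^* .
\]
Step~1 turns this plan into a stationary policy, and every step takes polynomial time. \qed

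\end{document}
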